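# Optimal Decay Rate and Controller Order in Negative Imaginary State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a square linear system of relative degree one or two that is controllable, weakly minimum phase and has no zero at the origin. State feedback can make it negative imaginary (NI), and state feedback can place its poles anywhere. This paper asks how far both can be done at once. Let $\alpha_k$ be the supremum of the decay rates of minimal NI closed loops obtained by state feedback of order $k$. If the system has at least one zero, we show that $\alpha_k$ is finite, and we bound it explicitly by the phase of the zeros. We then prove that $\alpha_k/k$ converges to a finite positive limit $1/\tau$. This holds for any number of inputs, and zeros on the imaginary axis are allowed. For a single input, $2\tau$ is the value of a minimum time problem for the internal dynamics. Under further assumptions the bound is exact. For example, a system of relative degree one with $n$ states whose only zeros are $\pm j\omega_0$ has $\alpha_k=\omega_0\cot(\pi/(n+k))$.

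**Keywords:** Negative imaginary systems, feedback equivalence, pole placement, degree of stability, performance limitations.

## I. INTRODUCTION

Negative imaginary (NI) systems model structures with colocated force actuators and position sensors [1]–[3]. Their positive feedback interconnection with a strictly NI uncertainty is stable under conditions on the gains at zero and infinite frequency. It is therefore useful to give a plant the NI property by feedback. Shi, Petersen and Vladimirov [4] determined when static state feedback can do this for a plant of relative degree one or two with no zero at the origin: the plant must be controllable and weakly minimum phase. They later treated mixed relative degrees [5] and nonlinear plants [6].

Controllability is also the condition for arbitrary pole placement. Every plant covered by [4] can thus be made NI, and it can be made arbitrarily fast. We ask how fast it can be made while being NI, and how much is gained by adding controller states.

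The closest earlier work is by Dannatt, Petersen and Lanzon [7]–[9], who also allow a separate disturbance input. They obtain a prescribed degree of stability $\epsilon$ by making the closed loop NI after shifting the state matrix by $\epsilon I$. In the setting of [4], the shifted plant must then be weakly minimum phase. That method therefore stops at the distance from the zeros to the imaginary axis, and it gives no decay for undamped zeros. This distance is a limit of the method, and the true optimum can be much larger. In related work, a quadratic cost is optimized over passivating gains in [10], and the relation between zeros, controller order and decay rate is studied in [11] for monotonic tracking.

In this paper, we consider the plants of [4] that have at least one zero. Theorem 1 bounds the decay rate of every minimal NI closed loop of a given order. Theorem 2 shows that the bound is exact for three classes of plants. The main result, Theorem 3, states that the least controller order needed for a decay rate $\rho$ is $(\tau+o(1))\rho$ as $\rho\to\infty$, with $0<\tau<\infty$. Theorem 4 identifies $\tau$ for single-input plants. The proofs use the triangular form of dissipative operators [12], and the idea of matching Markov parameters and covariances from [13].

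Section II collects known results. Section III formulates the problem and proves the upper bound. Section IV gives the exact rates. Section V studies the growth with the controller order. Section VI contains examples, and Section VII concludes.

**Notation:** $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $X^+$ the pseudoinverse. Eigenvalues and roots are counted with multiplicity. A matrix is *cyclic* if its minimal and characteristic polynomials agree. For a real polynomial $b$ whose roots $s_i$ are nonzero and lie in the closed left half-plane,
$$\varphi_b(\omega)=\sum_i\arg(1-j\omega/s_i),\qquad \omega\ge0,$$
where each argument lies in $[0,\pi]$ and $\arg 0:=\pi$. This function is nondecreasing and right continuous. It jumps by $\pi$ at each pair of imaginary roots.

## II. PRELIMINARIES

**Definition 1** (NI Systems) [3]. A square real-rational proper $R(s)$ is NI if it has no poles at the origin or in $\Re[s]>0$, if $j[R(j\omega)-R^*(j\omega)]\ge0$ at every $\omega>0$ for which $j\omega$ is not a pole, and if every pole $j\omega_0$ with $\omega_0>0$ is simple with $\lim_{s\to j\omega_0}(s-j\omega_0)jR(s)\ge0$.

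**Lemma 1** (NI Lemma) [3]. A minimal realisation $(A,B,C)$ is NI if and only if $\det A\ne0$ and there is $Y=Y^T>0$ with
$$AY+YA^T\le0,\qquad B=-AYC^T. \tag{1}$$

**Lemma 2.** If a minimal NI realisation has $p$ inputs and $A$ is Hurwitz, then $Y$ in (1) can be chosen with $\operatorname{rank}(AY+YA^T)\le p$.

*Proof.* The function $sR(s)$ is positive real [3] and has the minimal realisation $(A,B,CA,CB)$. The positive real lemma [14], in the form obtained from a spectral factor, gives $Y>0$ and matrices $X,D$ with $p$ columns such that
$$AY+YA^T=-XX^T,\quad YA^TC^T=B-XD^T,\quad DD^T=CB+B^TC^T.$$
These identities give $(D-CX)(D-CX)^T=0$. Hence $D=CX$ and $B=-AYC^T$. ∎

**Lemma 3** (NI Feedback Equivalence) [4, Lemmas 9 and 11]. Let $r\in\{1,2\}$. Suppose $(Z,L)$ is controllable and $Z$ is nonsingular and Lyapunov stable. Then the system
$$\dot z=Zz+Ly,\qquad y^{(r)}=u \tag{2}$$
is made minimal and NI by a control law $u=Kx+v$, where $x$ is its state and $v$ is the new input.

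## III. DECAY RATE OF A NEGATIVE IMAGINARY CLOSED LOOP

Consider a plant with $n$ states, $p$ inputs and $p$ outputs. Throughout the paper, it has relative degree $r\in\{1,2\}$, is controllable and weakly minimum phase, and has no zero at the origin.

After a change of state and an invertible preliminary feedback, the plant has the form (2), with $z\in\mathbb R^m$, $m=n-rp$, and $(Z,L)$ as in Lemma 3. In the notation of [4], $Z=A_{11}$, and $L=A_{12}$ if $r=1$. If $r=2$, we replace $z$ by $z-A_{13}y$, which gives $L=A_{11}A_{13}+A_{12}$. The zeros of the plant are the eigenvalues of $Z$.

If $m=0$, static feedback produces $(s+\rho)^{-r}I$ for every $\rho>0$. **From now on we assume $m\ge1$.**

**Definition 2.** A state feedback of order $k\ge0$ is a control law
$$\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=K_x\begin{bmatrix}x\\ \xi\end{bmatrix}+K_vv,\qquad \xi\in\mathbb R^k,\quad v\in\mathbb R^p.$$
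The closed loop $(A,B,C)$ from $v$ to $y$ has order $N=n+k$. It *has rate* $\rho$ if $\Re[\lambda]\le-\rho$ for all eigenvalues $\lambda$ of $A$. We denote by $\alpha_k$ the supremum of the rates $\rho>0$ of such closed loops that are minimal and NI. The supremum of the empty set is zero.

The case $k=0$ is the feedback considered in [4]. We first restate the problem as a matrix completion problem. Put $G=-Z^{-T}$ and $H=L^TZ^{-T}$.

**Definition 3.** A *model* of $(G,H)$ of order $N$ is a triple $V\in\mathbb R^{N\times N}$, $U\in\mathbb R^{N\times m}$, $W\in\mathbb R^{N\times p}$ with $\operatorname{rank}U=m$ and
$$V+V^T\ge0,\qquad VU=UG+WH,\qquad U^TW=0. \tag{3}$$
It *has rate* $\rho$ if $V$ is nonsingular and $\Re[1/\lambda]\ge\rho$ for all its eigenvalues. We denote by $\beta_N$ the supremum of the rates $\rho>0$ of models of order $N$.

Appending a diagonal entry $1/\rho$ to $V$, and zero rows to $U$ and $W$, shows that $\beta_N$ is nondecreasing. The substitution
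$$V=-A^{-T},\qquad U=A^TS^T,\qquad W=C^T \tag{4}$$
matches the models of rate $\rho$ with the triples $(A,C,S)$ in which $A$ has rate $\rho$, $\operatorname{rank}S=m$, and
$$A+A^T\le0,\qquad SA=ZS+LC,\qquad SAC^T=0. \tag{5}$$

We call $(G',H')=(P^{-1}GP,\,EHP)$ a *derived pair* if $P$ is nonsingular and $E$ is any $p\times p$ matrix. A model $(V,U,W)$ of this pair gives the model $(V,UP^{-1},WE)$ of $(G,H)$.

Conversely, every model of $(G,H)$ can be *normalised*. Take $P=(U^TU)^{-1/2}$ and $E=(W^TW)^{1/2}$, and replace $U,W$ by $UP,WE^+$. The result is a model of the derived pair with $U^TU=I$, $\|W\|\le1$ and $\|G'\|,\|H'\|\le\|V\|$. Whenever $U^TU=I$, there is an orthonormal basis in which
$$U=\begin{bmatrix}I\\0\end{bmatrix},\qquad W=\begin{bmatrix}0\\W_2\end{bmatrix},\qquad V=\begin{bmatrix}G'&V_{12}\\W_2H'&V_{22}\end{bmatrix}. \tag{6}$$

The next lemma shows that minimality costs nothing.

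**Lemma 4.** A closed loop $(A_0,B_0,C)$ that satisfies (1) with some $Y_0>0$ is a limit of minimal NI closed loops of the same order. If $r=1$, these can be chosen with $CB+B^TC^T>0$.

*Proof.* Append to the internal dynamics the equations $\dot\xi_i=-c_i\xi_i+y_1$, $1\le i\le k$, where the $-c_i$ are distinct, negative and not eigenvalues of $Z$. Lemma 3 gives a minimal NI closed loop $(A_1,B_1,C)$, which satisfies (1) with some $Y_1>0$. For $t\in[0,1]$, put
$$Y_t=(1-t)Y_0+tY_1,\quad A_t=\big((1-t)A_0Y_0+tA_1Y_1\big)Y_t^{-1},\quad B_t=(1-t)B_0+tB_1.$$
Rows that $A_0$ and $A_1$ share are also rows of $A_t$, and likewise for $B_t$. So $(A_t,B_t,C)$ is a closed loop of the plant, and it satisfies (1).

These matrices are rational in $t$. Minimality and $\det A_t\neq0$ hold at $t=1$, and hence for all but finitely many $t$. Now let $t\to0$. If $r=1$, then $CB_1=I$, and (1) gives $CB_0+B_0^TC^T\ge0$. This proves the last claim. ∎

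### A. Relative Degree One Case

**Lemma 5.** For both values of $r$, we have $\alpha_k\le\beta_{n+k}$. If $r=1$, equality holds.

*Proof.* **Necessity.** Take a minimal NI closed loop of rate $\rho$, in coordinates $\chi$ where $Y=I$. Write $z=S\chi$. Then $S$ has rank $m$, $SA=ZS+LC$ and $SB=0$. Since $B=-AC^T$, (5) holds.

**Sufficiency.** Let $r=1$, and take a model of order $N=m+p+k$ and rate $\rho$. Write it as in (6) with $E=I$. Perturb $W_2$ so that it has rank $p$, and adjust $V_{12}$ so that $V+V^T$ is unchanged. This changes the rate by an arbitrarily small amount.

Return to $(G,H)$, define $(A,C,S)$ by (4), and put $B=-AC^T$. The matrix
$$\begin{bmatrix}U^T\\W^T\end{bmatrix}=\begin{bmatrix}Z&L\\0&I\end{bmatrix}\begin{bmatrix}S\\C\end{bmatrix}$$
has full row rank. So $z=S\chi$ and $y=C\chi$ can be completed to coordinates $(z,y,\xi)$. By (5), $\dot z=Zz+Ly$. The equations for $\dot y$ and $\dot\xi$ can be assigned freely by feedback. Thus $(A,B,C)$ is a closed loop satisfying (1), and Lemma 4 applies. ∎

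### B. Relative Degree Two Case

**Lemma 6.** If $r=2$, then $\beta_{n+k-p}\le\alpha_k\le\beta_{n+k}$.

*Proof.* Only the first inequality remains. Let $0<\rho<\beta_{n+k-p}$. Apply Lemmas 4 and 5 to the plant of relative degree one with the same $(Z,L)$. We obtain a closed loop $(A,B,C)$ with state $\chi=(z,y,\xi)$, $\xi\in\mathbb R^k$. It satisfies (1), has a rate greater than $\rho$, and $M=(CB)^{-1}$ satisfies $M+M^T>0$. For $\epsilon>0$, consider
$$\dot\chi=A\chi+Bw,\qquad \epsilon\dot x_2=v-w,\qquad w=M(x_2-CA\chi).$$
Here $\dot y=x_2$ and $\dot z=Zz+Ly$, so this is a closed loop of (2) with $r=2$.

With $e=\chi-YC^Tw$, we have $\dot\chi=Ae$, and therefore
$$\tfrac{d}{dt}\big(\tfrac12\chi^TY^{-1}\chi+\tfrac\epsilon2|x_2|^2\big)=e^TY^{-1}Ae+v^T\dot y\le v^T\dot y.$$
So the inequality in (1) holds with $\operatorname{diag}(Y,I/\epsilon)$. The equality in (1) follows from $MCAYC^T=-I$.

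As $\epsilon\to0$, the standard singular perturbation expansion shows that $p$ eigenvalues are asymptotic to those of $-M/\epsilon$, and the others tend to those of $A$. The rate thus exceeds $\rho$ for small $\epsilon$, and Lemma 4 applies. ∎

### C. An Upper Bound

Let $\varphi=\varphi_b$ for $b(s)=\det(sI-Z)$. Then $\varphi\le m\pi/2$ and $\varphi'(0)=\operatorname{tr}(-Z^{-1})$. For $N>m$, define
$$\bar\alpha_N=\inf\Big\{\omega\cot\frac{\varphi(\omega)}N:\ \omega>0,\ \varphi(\omega)>0\Big\}<\infty. \tag{7}$$

**Theorem 1.** For every $k\ge0$, we have $\alpha_k\le\beta_{n+k}\le\bar\alpha_{n+k}$. In particular, the decay rate of a minimal NI closed loop of given order cannot be made arbitrarily large.

*Proof.* Take a model of order $N=n+k$ and rate $\rho$, written as in (6). For a real matrix $X$ with spectrum in the closed right half-plane, put $\psi_X(\omega)=\sum_\lambda\arg(1+j\omega\lambda)$, summed over its eigenvalues. Then $\psi_{G'}=\varphi$.

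For $\delta,\omega>0$, the matrix $I+j\omega(V+\delta I)$ has a positive definite Hermitian imaginary part. So does the Schur complement of its leading $m\times m$ block. The eigenvalues of this complement therefore have arguments in $(0,\pi)$. Their sum is continuous in $\omega$ and tends to zero as $\omega\to0$. By the determinant formula for Schur complements, the sum equals $\psi_{V+\delta I}-\psi_{G'+\delta I}$. Letting $\delta\to0$ and using right continuity, we get $\varphi\le\psi_V$.

A real eigenvalue of $V$ contributes at most $\arctan(\omega/\rho)$ to $\psi_V$. A pair $1/(a\pm jc)$ with $a\ge\rho$ contributes
$$\arg(a^2+c^2-\omega^2+2ja\omega)\le2\arctan(\omega/a)\le2\arctan(\omega/\rho).$$
Hence $\varphi(\omega)\le N\arctan(\omega/\rho)$ for all $\omega>0$, which is $\rho\le\bar\alpha_N$. ∎

## IV. EXACT DECAY RATES

Let $g$ be the least number of vectors $e_1,\dots,e_g\in\mathbb R^p$ for which $(Z,[Le_1\ \cdots\ Le_g])$ is controllable. Then $g\le p$. If $Z$ is cyclic, the eigenvector test shows that a generic single vector suffices, so $g=1$.

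The following construction places all poles at one point. It absorbs the excess phase by imaginary zeros, as in the Hermite–Biehler theorem.

**Lemma 7.** Let $\rho>0$, and let $b$ be a monic Hurwitz polynomial with $\deg b<N$ and $b(-\rho)\ne0$. Put
$$\theta(\omega)=N\arctan(\omega/\rho)-\varphi_b(\omega).$$
Suppose that, for some $\omega_*\ge0$, we have $0\le\theta<\pi$ on $[0,\omega_*]$ and $\theta$ is strictly increasing on $[\omega_*,\infty)$. Define $w_l$ by $\theta(w_l)=l\pi$ for the integers $0<l<(N-\deg b)/2$, and put $a(s)=\prod_l(s^2+w_l^2)$.

If the minimal polynomial of $Z$ divides $ab$, then $\beta_{gN}\ge\rho$. If also $p=1$, $r=2$ and $N-\deg b$ is even, then $\alpha_{N-n}\ge\rho$.

*Proof.* The function $R(s)=a(s)b(s)/(s+\rho)^N$ has relative degree one if $N-\deg b$ is odd, and two if it is even. We have
$$\Im[R(j\omega)]=-a(j\omega)\,\frac{|b(j\omega)|}{|j\omega+\rho|^N}\,\sin\theta(\omega)\le0,$$
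since $a(j\omega)$ and $\sin\theta(\omega)$ change sign at the same points. So $R$ is NI. Take a minimal realisation $(A,B,C)$, of order $N$, with $Y=I$.

For $\chi\in\mathbb R^N$, put $f_\chi(s)=C(sI-A)^{-1}\chi$ and $S_i\chi=-f_\chi(Z)Le_i$. Since $f_{A\chi}(s)=sf_\chi(s)-C\chi$ and $R(Z)=0$,
$$S_iA=ZS_i+Le_iC,\qquad S_iB=0.$$
By observability, $f_\chi$ ranges over all strictly proper functions with denominator $(s+\rho)^N$. So the range of $S_i$ is the smallest $Z$-invariant subspace containing $Le_i$. It follows that
$$\operatorname{diag}(A,\dots,A),\qquad [e_1C\ \cdots\ e_gC],\qquad [S_1\ \cdots\ S_g]$$
satisfy (5) with the required rank. Thus $\beta_{gN}\ge\rho$.

In the last case, take $e_1=1$. We have $CB=0$ and $CAB\ne0$. The rows of $S_1$ and $C$ are independent, as in Lemma 5. They annihilate $B$, whereas $CA$ does not. So $(z,y,\dot y)=(S_1\chi,C\chi,CA\chi)$ can be completed to coordinates, and $(A,B,C)$ is itself a closed loop of the plant. ∎

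For a zero $s_i$, let $\zeta_i=-\Re[s_i]/|s_i|$ be its damping ratio.

**Theorem 2.** Let $N=n+k$. Suppose that either $r=1$, or that $r=2$, $p=1$ and $k$ is even. Then $\alpha_k=\bar\alpha_N$ in each of the following cases.

1. $Z$ is cyclic, every $\zeta_i>\sqrt3/2$, and $N>\operatorname{tr}(-Z^{-1})\max_i|s_i|/\sqrt{4\zeta_i^2-3}$. Here
$$\alpha_k=N/\operatorname{tr}(-Z^{-1}).$$
2. The zeros consist of one nonreal conjugate pair. If they are $\pm j\omega_0$, then $\alpha_k=\omega_0\cot(\pi/N)$.
3. $r=1$, $\operatorname{rank}L=m$, and the zeros are $\pm j\omega_i$ with $0<\omega_1\le\dots\le\omega_{m/2}$. Here
$$\alpha_k=\min_i\,\omega_i\cot(i\pi/N).$$

*Proof.* By Theorem 1, only lower bounds are needed. In Cases 1 and 2 we use Lemma 7 with $g=1$. Its parity condition holds when $r=2$, because $k$ and $m-\deg b$ are even.

**Case 1.** Take $b=\det(sI-Z)$ and $\rho=N/\operatorname{tr}(-Z^{-1})$. Letting $\omega\to0$ in (7) gives $\bar\alpha_N\le\rho$. Put $\eta_i=|s_i|^2/\rho^2$ and $x_i=\omega^2/|s_i|^2$. The hypothesis gives $\eta_i<4\zeta_i^2-3\le1$. Hence $b(-\rho)\neq0$, and for $\omega>0$,
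$$\varphi'(\omega)=\sum_i\frac{\zeta_i}{|s_i|}\,\frac{1+x_i}{1+(4\zeta_i^2-2)x_i+x_i^2}<\sum_i\frac{\zeta_i}{|s_i|}\,\frac1{1+\eta_ix_i}=\frac{N/\rho}{1+\omega^2/\rho^2}.$$
So $\theta$ is strictly increasing.

**Case 2.** Take $\rho=\bar\alpha_N$. If the zeros are $\pm j\omega_0$, take $b=1$. Then $w_1=\omega_0$, and Lemma 7 applies.

Otherwise, take $b=\det(sI-Z)=s^2+2\zeta\omega_0s+\omega_0^2$ with $0<\zeta<1$. Then $\theta\ge0$, and the numerator of $\theta'$ is a nonzero polynomial of degree at most two in $\omega^2$. The expression in (7) tends to infinity with $\omega$, so there are two possibilities.

If the infimum is attained at some $\omega_*>0$, then $\theta(0)=\theta(\omega_*)=\theta'(\omega_*)=0$. By Rolle's theorem, $\theta'$ has its other positive zero in $(0,\omega_*)$. So $\theta$ increases strictly after $\omega_*$. On $[0,\omega_*]$, we have $\theta\le N\arctan(\omega_*/\rho)=\varphi(\omega_*)<\pi$.

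If it is not attained, then $\rho=N/\varphi'(0)=N\omega_0/(2\zeta)$, and the numerator of $\theta'$ is $\omega^2(c_1+c_2\omega^2)$. Here $c_2=N\rho-2\zeta\omega_0>0$, and $c_1\ge0$ because $\theta\ge0$. So $\theta$ is strictly increasing.

**Case 3.** The stated value is $\bar\alpha_N$; call it $\rho$. Note that $N\ge m+p\ge2m$. Let $\gamma\in\mathbb R^N$ have all entries equal to $\sqrt{2/\rho}$. Let $V$ be upper triangular with $V+V^T=\gamma\gamma^T$, so that its only eigenvalue is $1/\rho$. The compression $\Omega$ of $V$ to $\gamma^\perp$ is skew-symmetric. Its characteristic polynomial is proportional to
$$\gamma^T\operatorname{adj}(\lambda I-V)\gamma=\det(\lambda I+V^T)-\det(\lambda I-V)=(\lambda+1/\rho)^N-(\lambda-1/\rho)^N.$$
So $\Omega$ has the eigenvalues $\pm j\sigma_i$, where $\sigma_i=\cot(i\pi/N)/\rho\ge1/\omega_i$ for $i\le m/2$.

We now compress further, in the manner of [15]. Choose orthonormal bases $(a_i,f_i)$ of the corresponding $m/2$ invariant planes. Their orthogonal complement in $\gamma^\perp$ is $\Omega$-invariant and has dimension at least $m-1$. It therefore contains orthonormal vectors $h_1,\dots,h_{m/2}$ with $h_i^T\Omega h_l=0$ for all $i,l$. Put $c_i=1/(\omega_i\sigma_i)\le1$.

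The compression of $V$ to the span of the vectors $a_i$ and $c_if_i+\sqrt{1-c_i^2}\,h_i$ is skew-symmetric with eigenvalues $\pm j/\omega_i$. It is thus similar to $G$. So there is $U$ of rank $m$ with $U^T(VU-UG)=0$. Since $H$ has full column rank, $W=(VU-UG)H^+$ completes a model of rate $\rho$. Lemma 5 finishes the proof. ∎

## V. GROWTH OF THE DECAY RATE WITH THE CONTROLLER ORDER

We now return to general $(Z,L)$, and define $\tau=\liminf_{N\to\infty}N/\beta_N$.

### A. Linear Bounds

**Lemma 8.** We have $0<\sup_{\omega>0}\varphi(\omega)/\omega\le\tau<\infty$. If $Z$ is cyclic and Hurwitz, then $\tau\le\sup_\omega\varphi'(\omega)$.

*Proof.* The lower bound follows from Theorem 1 and $\cot x\le1/x$.

For finiteness, write the minimal polynomial of $Z$ as $b_0(s)\prod_{i=1}^l(s^2+\omega_i^2)$ with $b_0$ Hurwitz. The $\omega_i>0$ are distinct because $Z$ is Lyapunov stable. A real monic polynomial of degree $2l$ can take arbitrary values at $j\omega_1,\dots,j\omega_l$. So, as $q$ ranges over a small closed ball around $(s+1)^{2l}$, the vector $(\varphi_q(\omega_i))_i$ covers a cube. Products of a fixed, large number of these polynomials form a compact family $\mathcal Q$ of Hurwitz polynomials whose phase vectors cover a cube of side $\pi$. If $l=0$, take $\mathcal Q=\{1\}$.

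By compactness, there is $c>0$ with $\varphi_{b_0q}'(\omega)\le c/(1+\omega^2)$ for all $q\in\mathcal Q$. For large $N$, put $\rho=N/(2c)$. Choose $q\in\mathcal Q$ such that $b=b_0q$ gives $\theta(\omega_i)\in\pi\mathbb Z$ for every $i$. We have
$$\theta'(\omega)\ge\frac{2c}{1+\omega^2/\rho^2}-\frac c{1+\omega^2}>0.$$
So each $\omega_i$ is one of the frequencies $w_l$ in Lemma 7, and $\beta_{gN}\ge N/(2c)$. Hence $\tau<\infty$.

If $Z$ is cyclic and Hurwitz, take $b=\det(sI-Z)$ and $\rho=N/\tau'$ with $\tau'>\sup\varphi'$. Since $\omega^2\varphi'(\omega)$ is bounded, $\varphi'(\omega)(1+\omega^2/\rho^2)<\tau'$ for large $N$. This says that $\theta'>0$, so $\beta_N\ge N/\tau'$. ∎

### B. From Approximate to Exact Models

To show that $N/\beta_N$ converges, we will subdivide the states of one efficient model. This gives models of any larger rate, but they satisfy (3) only approximately. The next two lemmas remove the error. The difficulty is that $V+V^T\ge0$ cannot be made strict when there are imaginary zeros.

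**Lemma 9.** Let $(G_\mu,H_\mu)$ be derived pairs with $G_\mu+G_\mu^T\ge0$ that converge to $(\hat G,\hat H)$. Suppose $(\hat G,\hat H)$ has a model of order $N$ with $U^TU=I$ and with the spectrum of $V$ in $[0,1/\rho]$. Then $\beta_N\ge\rho$.

*Proof.* Since $V+V^T\ge0$, we have $\ker V=\ker V^T$, and a zero eigenvalue is semisimple. The matrix $U^TVU=\hat G$ has the spectrum of $G$ and is nonsingular. So $\Pi=I-UU^T$ is positive definite on $\ker V$.

By first-order perturbation theory [16, Ch. II], the eigenvalues of $V+t\Pi$ that start at zero have the form $ct+o(t)$ with $c>0$. For small $t>0$, the triple $(V+t\Pi,U,W)$ is therefore a model whose rate is arbitrarily close to $\rho$. Rename its first matrix $V$, and write it as in (6).

Put $D=(\hat G+\hat G^T)^{1/2}$. Since $V+V^T\ge0$, its upper right block equals $DX$ for some $X$ with $X^TX\le V_{22}+V_{22}^T$. With $D_\mu=(G_\mu+G_\mu^T)^{1/2}$, the matrices
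$$V_\mu=\begin{bmatrix}G_\mu&D_\mu X-(W_2H_\mu)^T\\W_2H_\mu&V_{22}\end{bmatrix}$$
satisfy $V_\mu+V_\mu^T\ge0$ and converge to $V$. Each gives a model of $(G_\mu,H_\mu)$, and hence of $(G,H)$. ∎

For $\Gamma\in\mathbb R^{N\times p}$ with rows $\gamma_i$, let $\mathcal T(\Gamma)$ be the upper triangular matrix with $\mathcal T(\Gamma)+\mathcal T(\Gamma)^T=\Gamma\Gamma^T$. Its eigenvalues are $|\gamma_i|^2/2$.

Suppose $\Gamma$ is a single positive column. Divide $[0,T]$, where $T=\|\Gamma\|_F^2$, into consecutive intervals of lengths $\gamma_i^2$. Their normalised indicator functions identify $\mathbb R^N$ with a space of step functions, and $\Gamma$ with the constant $1$. Then $\mathcal T(\Gamma)$ is the compression to this space of
$$(Jf)(t)=\int_t^Tf(t')\,dt'.$$
The kernels of the two operators differ only on the diagonal squares. So, extending $\mathcal T(\Gamma)$ by zero,
$$\|\mathcal T(\Gamma)-J\|\le\max_i\gamma_i^2. \tag{8}$$

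**Lemma 10.** Let $\rho_\nu\to\infty$. Let $\Gamma_\nu\in\mathbb R^{N_\nu\times p}$ be bounded, with all rows of squared norm at most $2/\rho_\nu$, and put $V_\nu=\mathcal T(\Gamma_\nu)$. Suppose $U_\nu,W_\nu$ are bounded and
$$V_\nu U_\nu-U_\nu\hat G-W_\nu\hat H\to0,\qquad U_\nu^TU_\nu\to I,\qquad U_\nu^TW_\nu\to0.$$
Then, for each $\epsilon>0$ and infinitely many $\nu$, the pair $(\hat G,\hat H)$ has a model of order at most $N_\nu+\epsilon\rho_\nu$ with $U^TU=I$ and with the spectrum of $V$ in $[0,1/\rho_\nu]$.

*Proof.* **Step 1: extra states.** Put $\delta=\epsilon/(2p)$. Append $p$ groups of $\lceil\delta\rho_\nu\rceil$ rows at the bottom of $\Gamma_\nu$. Each row of the $i$th group is $\sqrt{2/\rho_\nu}$ times the $i$th unit row vector. Pad $U_\nu,W_\nu$ with zeros, and keep the same names. The old coordinates span an invariant subspace of the new $V_\nu$, so the three limits still hold.

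By (8), the new coordinates of $V_\nu^i\Gamma_\nu c$, for $c\in\mathbb R^p$, converge as step functions to $c\,(2\delta-t)^i/i!$ on $[0,2\delta]$. Also, the entries of $V_\nu$ are dominated in absolute value by those of $\mathcal T$ applied to the column of row norms of $\Gamma_\nu$. Hence, with $T=\sup_\nu\|\Gamma_\nu\|_F^2$, (8) gives
$$\limsup_\nu\|V_\nu^i\|\le T^i/i!\,. \tag{9}$$

**Step 2: a limit space.** Pass to a subsequence along which all inner products between columns of $V_\nu^iU_\nu$, $V_\nu^iW_\nu$ and $V_\nu^i\Gamma_\nu$, $i\ge0$, converge. Let $\mathcal M$ be the space of finite linear combinations of these sequences of columns, modulo sequences that tend to zero. It is an inner product space. We write $V,U,W,\Gamma$ for the induced objects and $^*$ for adjoints. Then $V^*=\Gamma\Gamma^*-V$ acts on $\mathcal M$, and
$$VU=U\hat G+W\hat H,\qquad U^*U=I,\qquad U^*W=0. \tag{10}$$

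Regard $\mathcal M$ as an $\mathbb R[s]$-module in which $s$ acts as $V$. Let $\mathcal M_0$ be the submodule generated by the columns of $U$ and $W$. Its torsion submodule $\mathcal N$ has finite dimension, and $V$ is nilpotent on $\mathcal N$ by (9). A nilpotent matrix with positive semidefinite symmetric part is skew-symmetric, since its trace vanishes, and so it is zero. Hence $V=0$ on $\mathcal N$. For $f\in\mathcal N$, we get $|\Gamma^*f|^2=2\langle f,Vf\rangle=0$, and thus $V^*f=0$.

The orthogonal complement of $\mathcal N$ in $\mathcal M_0$ is therefore a submodule. It is finitely generated and torsion free, so it is free. Let the columns of $F$ be a basis of it.

We claim that the columns of $F$ and $\Gamma$ together are independent over $\mathbb R[s]$. Suppose $\sum_iV^iFa_i+\sum_iV^i\Gamma c_i=0$. The first sum is represented by vectors that vanish in the new coordinates. By Step 1, $\sum_ic_i(2\delta-t)^i/i!=0$, so all $c_i$ vanish. Then all $a_i$ vanish as well.

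**Step 3: independent moments.** Choose $\ell$ such that the columns of $U$ and $W$ lie in $\mathcal N\oplus\operatorname{span}\{V^iF:i<\ell\}$. Put $m_i=\Gamma^*V^iF$ and $M_{i,l}=(V^iF)^*V^lF$. Then
$$M_{i+1,l}+M_{i,l+1}=m_i^Tm_l. \tag{11}$$
By (11), all $M_{i,l}$ with $0\le i,l\le\ell$ are determined by
$$\Phi(F)=\big((m_i)_{i<\ell},\ (M_{i,i})_{i\le\ell},\ (M_{i,i+1}-M_{i+1,i})_{i<\ell}\big).$$
We regard $\Phi$ as a quadratic map into a space of lists of arbitrary, symmetric and skew-symmetric matrices, respectively.

Its derivative at $F$, with variations in $\mathcal M$, is onto. Otherwise there are matrices $X_i$, symmetric $P_i$ and skew-symmetric $\Omega_i$, not all zero, that annihilate its range. This means
$$\sum_iV^{*i}\Gamma X_i+2\sum_iV^{*i}V^iFP_i+2\sum_i\big(V^{*(i+1)}V^i-V^{*i}V^{i+1}\big)F\Omega_i=0.$$
Modulo the submodule generated by $\Gamma$, we have $V^*=-V$. So the columns of
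$$\sum_i(-1)^iV^{2i}FP_i-2\sum_i(-1)^iV^{2i+1}F\Omega_i$$
lie in that submodule. By Step 2, all $P_i$ and $\Omega_i$ vanish. Next, $V^{*i}\Gamma$ equals $(-1)^iV^i\Gamma$ plus terms $V^l\Gamma C_l$ with $l<i$. So all $X_i$ vanish too, which is a contradiction.

**Step 4: exact matching.** Choose variations $E_1,\dots,E_d$ that this derivative maps to a basis. Fix representing sequences $F_\nu$ and $E_{a,\nu}$. Let $\Phi_\nu$ be defined like $\Phi$, using $V_\nu$ and $\Gamma_\nu$. The coefficients of the quadratic map $t\mapsto\Phi_\nu(F_\nu+\sum_at_aE_{a,\nu})$ converge to those of $t\mapsto\Phi(F+\sum_at_aE_a)$. By the implicit function theorem, for large $\nu$ there is $\tilde F_\nu$ with $\Phi_\nu(\tilde F_\nu)=\Phi(F)$.

Identity (11) also holds for $V_\nu$ and $\tilde F_\nu$. So the identity on $\mathcal N$, together with $V^iF\mapsto V_\nu^i\tilde F_\nu$ for $i\le\ell$, defines an isometry $\iota$. On the columns of $U$, it satisfies $\iota V=(0\oplus V_\nu)\iota$. By (10), $(0\oplus V_\nu,\iota U,\iota W)$ is the required model. Its order is $N_\nu+p\lceil\delta\rho_\nu\rceil+\dim\mathcal N$, which is at most $N_\nu+\epsilon\rho_\nu$ for large $\nu$. ∎

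### C. Main Theorem

**Theorem 3.** Suppose a square plant has relative degree one or two, is controllable and weakly minimum phase, and has at least one zero but none at the origin. Then
$$\lim_{k\to\infty}\frac{\alpha_k}k=\frac1\tau,\qquad 0<\sup_{\omega>0}\frac{\varphi(\omega)}\omega\le\tau<\infty.$$
The constant $\tau$ depends only on $(Z,L)$. If $Z$ is cyclic and Hurwitz, then $\tau\le\sup_\omega\varphi'(\omega)$.

*Proof.* By Lemmas 5, 6 and 8, it suffices to show that $\limsup N/\beta_N\le\tau$.

Choose models of orders $n_\mu\to\infty$ and rates $a_\mu$ with $n_\mu/a_\mu\to\tau$. By Lemma 5 for $r=1$, they can be taken from minimal NI closed loops. By Lemma 2, we may then assume $V+V^T=\Gamma\Gamma^T$, where $\Gamma$ has $p$ columns. We omit the index $\mu$ on these matrices. Every eigenvalue of $V$ has modulus at most $1/a_\mu$, so
$$\|\Gamma\|_F^2=2\operatorname{tr}V\le2n_\mu/a_\mu. \tag{12}$$

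Put $V$ in real Schur form. Rotate each $2\times2$ diagonal block so that its symmetric part is diagonal. Then $V-\mathcal T(\Gamma)$ consists only of the skew-symmetric parts of these blocks. The determinant of such a block is at most $a_\mu^{-2}$. It also equals the determinant of the symmetric part plus the squared norm of the skew-symmetric part. Using this and the trace of each block, we obtain
$$\|V-\mathcal T(\Gamma)\|\le1/a_\mu,\qquad |\gamma_i|^2\le4/a_\mu. \tag{13}$$

In particular, $V$ is bounded. Normalise the models. The resulting derived pairs $(G_\mu,H_\mu)$ are bounded and satisfy $G_\mu+G_\mu^T\ge0$. Along a subsequence, they converge to some $(\hat G,\hat H)$.

Now let $\rho_\nu\to\infty$ be an arbitrary sequence. Choose $\mu=\mu(\nu)\to\infty$ so slowly that $n_\mu=o(\rho_\nu)$. Replace each row $\gamma_i$ by $d_i=\max\{1,\lceil\rho_\nu|\gamma_i|^2/2\rceil\}$ consecutive copies of $\gamma_i/\sqrt{d_i}$. This gives $\Gamma_\nu=Q\Gamma$ with $Q^TQ=I$. Its rows have squared norm at most $2/\rho_\nu$. By (12), their number satisfies
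$$N_\nu\le\rho_\nu n_\mu/a_\mu+n_\mu=(\tau+o(1))\rho_\nu.$$

The matrix $\mathcal T(\Gamma_\nu)-Q\mathcal T(\Gamma)Q^T$ is block diagonal, with norm at most $\max_i|\gamma_i|^2$. By (13), the matrices $\Gamma_\nu$, $QU$ and $QW$ satisfy the hypotheses of Lemma 10. Together with Lemma 9, this shows that for each $\epsilon>0$ and infinitely many $\nu$,
$$\beta_{\lfloor(\tau+2\epsilon)\rho_\nu\rfloor}\ge\rho_\nu.$$
Since the sequence was arbitrary, this inequality holds for all sufficiently large real $\rho$ in place of $\rho_\nu$. Hence $\limsup N/\beta_N\le\tau+2\epsilon$. ∎

### D. Single-Input Systems

**Theorem 4.** Under the assumptions of Theorem 3, let $p=1$. Then $2\tau$ is the least $T>0$ for which there exist a nonzero $y\in L^2[0,T]$ and a number $\kappa\ge0$ such that
$$\dot z=Zz+Ly,\qquad z(T)=0,\qquad \int_0^T\dot z\,y\,dt+\kappa L=0. \tag{14}$$

*Proof.* The first two conditions in (14) are equivalent to $JU=UG+yH$ with $U=\dot z^T$ and $z^T=-JU$.

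**Sufficiency.** Suppose (14) holds. On $L^2[0,T]\oplus\mathbb R$, the objects
$$V=J\oplus0,\qquad U=(\dot z^T,\sqrt\kappa\,L^T),\qquad W=(y,\sqrt\kappa)$$
satisfy (3).

The columns of $U$ are independent. Indeed, in controller canonical form, $z=(f,\dots,f^{(m-1)})^T$. A relation among the entries of $\dot z$ is also one among those of $z$, because $z(T)=0$. It is thus a differential equation for $f$ with zero terminal data. This would force $f=0$ and $y=0$.

Normalise $U$, which replaces $(G,H)$ by a derived pair. Project onto step functions on $\lceil\rho_\nu T/2\rceil$ equal intervals, and represent the summand $\mathbb R$ by a zero row of $\Gamma_\nu$. By (8), Lemma 10 applies. With Lemma 9 for a constant sequence of pairs, it gives $\tau\le T/2$.

**Necessity.** Take the models of $(G,H)$ used in the proof of Theorem 3, before normalisation. Scale $U_\mu$ and $W_\mu$ together so that $\|W_\mu\|=1$. Changing signs of basis vectors and perturbing zero entries arbitrarily slightly, we may assume in (13) that the column $\Gamma$ is positive, up to an error tending to zero.

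Identify $U_\mu,W_\mu$ with step functions on $[0,T_\mu]$, where $T_\mu=\|\Gamma\|_F^2$, and extend them by zero to a common interval. By (12), along a subsequence $T_\mu\to T\le2\tau$. By (8) and (13),
$$JU_\mu-U_\mu G-W_\mu H=o(\|U_\mu\|).$$
The map $U\mapsto JU-UG$ is invertible, since $J$ has spectrum $\{0\}$ and $G$ is nonsingular. So $U_\mu$ is bounded. Take weak limits $U$ and $y$ of $U_\mu$ and $W_\mu$. They are supported in $[0,T]$ and satisfy $JU=UG+yH$.

Since $J$ is compact and $HG^{-1}=-L^T$, the functions $U_\mu-W_\mu L^T$ converge strongly. Hence
$$0=U_\mu^*W_\mu=(U_\mu-W_\mu L^T)^*W_\mu+L\ \longrightarrow\ U^*y+(1-\|y\|^2)L.$$
So (14) holds with $\kappa=1-\|y\|^2\ge0$. Finally, $y\ne0$ because $L\ne0$. ∎

## VI. ILLUSTRATIVE EXAMPLES

**A real zero.** The example in [4] has the nominal normal form
$$\dot z=-z+x_1,\qquad \dot x_1=x_2,\qquad \dot x_2=x_1-2x_2+u,\qquad y=x_1.$$
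The design given there has decay rate about $0.64$, and the shifting method cannot exceed $1$. By Theorem 2, $\alpha_0=3$. This value is attained by $u=-8z-20x_1-6x_2+v$, which gives
$$R(s)=\frac{s+1}{(s+3)^3},\qquad \Im[R(j\omega)]=-\frac{8\omega^3}{(9+\omega^2)^3}.$$
More generally, $\alpha_k=k+3$ for even $k$. In (14), we have $y=\dot z+z$, so the last condition reads $\int_0^T\dot z^2dt\le z(0)^2/2$. This is possible exactly when $T\ge2$, in agreement with $\tau=1$.

**One antiresonance.** Consider a single-input plant with $n=4$, $r=2$ and zeros $\pm j\omega_0$. The shifting method gives no positive rate. Theorem 2 gives $\alpha_0=\omega_0$, attained by $R(s)=(s^2+\omega_0^2)/(s+\omega_0)^4$. Here $\tau=\pi/\omega_0$.

**The zeros alone do not determine $\tau$.** Let the zeros be $\pm2j$ and $\pm3j$. If $p=4$, $r=1$ and $L=I$, Theorem 2 gives $\tau=2\pi/3$.

Now let $p=1$. Since $e^{2\pi Z}=I$, the choice $y\equiv1$, $\kappa=0$ solves (14) with $T=2\pi$. So $\tau\le\pi$.

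For the reverse inequality, let $R=q/D$ be a minimal NI closed loop of order $N$ and rate $\rho$. Since $sR(s)$ is positive real, the roots of $q$ lie in the closed left half-plane and $0\le\varphi_D-\varphi_q\le\pi$. The phase $\varphi_q$ jumps by $\pi$ at both $\omega=2$ and $\omega=3$. Hence $\varphi_D(3)-\varphi_D(2)\ge\pi$. Since $\varphi_D'\le N/\rho$, we get $\rho\le N/\pi$.

Thus $\tau=\pi$ for a single input. In particular, the bound of Theorem 1 is not always exact.

## VII. CONCLUSION AND FUTURE WORK

We have studied controllable, weakly minimum phase plants of relative degree one or two with no zero at the origin. If such a plant has a zero, the NI requirement limits the decay rate at every controller order (Theorem 1). The optimal rate is asymptotically proportional to that order (Theorem 3). It is known exactly for the classes in Theorem 2, and the constant of proportionality is given by a minimum time problem when there is one input (Theorem 4).

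For general multi-input plants, we have proved that the constant exists and have bounded it, but we have not found a formula for it. The last example shows that a formula must involve the zero directions. The rates obtained here are also suprema without any bound on the feedback gains, and the effect of such a bound remains to be studied.
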